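# How Deep Should a Feature Hierarchy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature hierarchy tells a linear bandit algorithm which subspaces are likely to hold a new user's preferences. Hierarchies can have any depth, and we determine how much regret is lost by limiting it. We work on the unit ball, in high dimension and over long horizons, with the second moment of the user population known. For a single horizon, the worst-case loss of the best two-level hierarchy against the best unrestricted algorithm is a factor of exactly $4/3$. With $L$ levels it is $1+(\pi^2/48+o(1))/L^2$. If one hierarchy must serve horizons that vary by a factor $H$, the loss is $\Theta(H^{1/(4L-4)})$, and $\Theta((1+\log H)/\sqrt\delta)$ levels are necessary and sufficient for a loss of $1+\delta$. These results rest on an explicit formula for the regret that a hierarchy allows on each individual user. One algorithm attains this formula, leading constant included, without knowing how well the hierarchy fits the user.

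## 1. Introduction

A recommender system that has served many users knows which directions in feature space tend to matter. Yue, Hong & Guestrin (2012) store this knowledge in a *feature hierarchy*, a chain of nested subspaces learned from earlier profiles. They define hierarchies of every depth, but their algorithm CoFineUCB and its analysis use two levels. We ask what the omitted levels are worth.

Existing regret bounds cannot settle this. The bound for CoFineUCB takes the norms of the user's coarse and residual parts as inputs. It also keeps a term of order $D\sqrt T$ in ambient dimension $D$, even when the residual is zero. Later analyses of the ball are tight up to constant factors (Zhang et al., 2025), but for a fixed horizon the whole effect of depth turns out to be a constant factor.

We therefore first compute the regret that a given hierarchy allows, with its leading constant, user by user. Choosing the hierarchy then becomes a one-dimensional quantization problem on the spectrum of the population. Its solution shows that levels beyond the second save at most a quarter of the regret when the horizon is fixed. When the hierarchy is built once and reused for sessions of different lengths, they can save a factor polynomial in the range of lengths.

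## 2. The Learning Problem

A user has an unknown profile $w\in\mathbb R^D$ with $\|w\|=1$. In round $t=1,\dots,T$:

- The algorithm, which knows $T$, selects $x_t$ with $\|x_t\|\le1$.
- It observes $w^\top x_t$ plus independent $N(0,1)$ noise.

The expected regrets for a user $w$ and for a population $\mathcal W$ are
$$R_T(w)=E\sum_{t=1}^T(1-w^\top x_t),\qquad R_T(\mathcal W)=E_{w\sim\mathcal W}R_T(w).$$

The procedure LearnU of Yue et al. depends on past profiles only through their second moment. We take this matrix $\Sigma\succeq0$, with $\operatorname{tr}\Sigma=1$, as the prior knowledge. Its value is
$$V_T(\Sigma)=\inf_{\text{algorithms}}\ \sup_{\mathcal W:\ E[ww^\top]=\Sigma}R_T(\mathcal W),\tag{1}$$
where $\mathcal W$ ranges over distributions on the unit sphere.

Throughout, $T\ge2$ and $0<\epsilon\le1/10$. The letter $C$ denotes universal constants that may change from line to line.

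## 3. Feature Hierarchies

Taking successive orthogonal complements turns a chain of subspaces into an orthogonal decomposition. A *hierarchy of depth $L$* is thus a tuple $\mathcal U=(P_1,\dots,P_L)$ of orthogonal projections, of ranks $d_\ell\ge1$, that sum to $I$. The *orbit* of $w$ is the set of profiles with the same level norms $\|P_\ell w\|$. It is a product of spheres.

An algorithm whose only knowledge of directions comes from $\mathcal U$ treats all profiles in an orbit alike. Accordingly, a *$\mathcal U$-algorithm* is any algorithm for which $R_T(w)$ is constant on orbits. It may otherwise be arbitrary, and its tuning may depend on $\Sigma$ and $T$. CoFineUCB with an orthonormal subspace basis and rotation-invariant tie-breaking is an example of depth two. Let $V_T(\mathcal U,\Sigma)$ be (1) with the infimum restricted to $\mathcal U$-algorithms.

### 3.1. The Cost of a Direction

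Suppose that we collect $a\sqrt T$ units of information on a coordinate $w_i$, where $a\in[0,1]$, and multiply the resulting unbiased estimate by $a$. Near the optimal action, a unit of information costs about $1/2$ in regret. The remaining squared error, $a/\sqrt T+(1-a)^2w_i^2$, is charged at rate about $T/2$. With $z=\sqrt T w_i^2$, the total is $\sqrt T\,g_a(z)$, where
$$g_a(z)=a+\tfrac12(1-a)^2z.$$
The best weight is $c(z)=(1-1/z)_+$, with $c(0)=0$. It gives
$$\phi(z)=\min_{a\in[0,1]}g_a(z)=\begin{cases}z/2,&z\le1,\\ 1-1/(2z),&z\ge1.\end{cases}$$

For $Z\succeq0$ with eigenvalues $z_i$, define $\Phi(Z)=\sum_i\phi(z_i)$ and
$$\Phi(\mathcal U,Z)=\sum_\ell d_\ell\,\phi\Big(\frac{\operatorname{tr}P_\ell Z}{d_\ell}\Big)=\min_{a\in[0,1]^L}\sum_\ell\Big[a_\ell d_\ell+\tfrac12(1-a_\ell)^2\operatorname{tr}P_\ell Z\Big].\tag{2}$$
The function $\Phi(\mathcal U,\cdot)$ is concave, nondecreasing and at most $D$. It satisfies $\Phi(\mathcal U,sZ)\ge s\Phi(\mathcal U,Z)$ for $s\in[0,1]$.

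### 3.2. The Price of Limited Depth

Call a sequence $(T_n,\Sigma_n)$, in dimensions $D_n$, *regular* if
$$D_n/\sqrt{T_n}\to0\quad\text{and}\quad\Phi(\sqrt{T_n}\,\Sigma_n)/\log^2T_n\to\infty.$$
The first condition makes the usual bound $D\sqrt T$ sublinear. The second says that the effective dimension is not tiny.

For $H\ge1$, define
$$\kappa_L(H)=\sup_{\text{regular sequences}}\ \limsup_{n\to\infty}\ \inf_{\operatorname{depth}(\mathcal U)\le L}\ \max_{T_n\le T\le HT_n}\frac{V_T(\mathcal U,\Sigma_n)}{V_T(\Sigma_n)}.$$
The algorithm may be retuned for each horizon, but the hierarchy is chosen once. The case $H=1$ is that of a single horizon.

## 4. Algorithm & Main Results

Algorithm 1 measures a few random directions in each level, which is enough to choose that level's weight. It then explores by small perturbations of a rough estimate of the optimal action. It stops wherever it is at round $T$, and we use the convention $0/\|0\|=0$.

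---

**Algorithm 1** ProbeCommit

**input**: $\mathcal U$, $T$, $\epsilon$. Let $p=\lceil C_0\epsilon^{-2}\log T\rceil$ for a large universal constant $C_0$.

1. Draw a uniformly random orthonormal basis of each level. Call the vectors $e_1,\dots,e_D$.
2. *Probe.* In level $\ell$, play each of the first $\min(p,d_\ell)$ basis vectors $\lceil p\sqrt T\rceil$ times. Let $\hat z_\ell$ be $\sqrt T$ times the average of their squared sample means.
3. Give each $e_i$ in level $\ell$ the weight $a_i=c(\hat z_\ell)$. Call $i$ *active* if $a_i>0$, and let $K$ be the number of active indices.
4. *Aim.* Play each active $e_i$ another $\lceil K/\epsilon^2\rceil$ times. Let $v$ be the normalized vector of these sample means, with zeros at inactive indices.
5. *Explore.* For each active $i$, play the pair $\sqrt{1-\epsilon}\,(v-v_ie_i)\pm\sqrt\epsilon\,e_i$ a total of $m_i=\lceil a_i\sqrt T/(2\epsilon)\rceil$ times. Let $\bar w_i$ be the average feedback difference within a pair, divided by $2\sqrt\epsilon$.
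6. *Commit.* Play $\hat w/\|\hat w\|$ from then on, where $\hat w=\sum_{i\text{ active}}a_i\bar w_ie_i$.

---

The random bases make this a $\mathcal U$-algorithm. It uses neither $\Sigma$ nor the user's level norms.

**Theorem 1.** *Let $\mathcal U$ have depth $L$, let $\|w\|=1$, and write $\Phi_w=\Phi(\mathcal U,\sqrt T\,ww^\top)$.*

*(a) If $\Phi_w\le\epsilon^3\sqrt T$, and in particular if $D\le\epsilon^3\sqrt T$, then Algorithm 1 satisfies*
$$R_T(w)\le\sqrt T\,\big[(1+C\epsilon)\Phi_w+CL\epsilon^{-4}\log^2T\big].$$

*(b) For every algorithm, the uniform average of $R_T$ over the orbit of $w$ is at least*
$$\sqrt T\,\big[(1-2\epsilon)\Phi_w-CL\epsilon^{-1}\log T\big].$$
*For a $\mathcal U$-algorithm, this is a lower bound on $R_T(w)$ itself.*

Part (b) covers algorithms that are told all the level norms. That information therefore does not improve even the leading constant. Neither remainder depends on $D$.

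Our main results describe $\kappa_L(H)$. For $A\subseteq[0,1]$ and $c\in[0,1)$, let
$$e_A(c)=\frac{\operatorname{dist}(c,A)^2}{1-c^2},\qquad q_L=\sup_\mu\ \min_{\{0,1\}\subseteq A,\ |A|\le L}\int e_A\,d\mu,$$
where $\mu$ ranges over finitely supported probability measures on $[0,1)$.

**Theorem 2 (one horizon).** *We have $\kappa_1(1)=\infty$. For $L\ge2$,*
$$\kappa_L(1)=1+q_L\le\sec^2\frac{\pi}{4L-2}.$$
*Moreover,*
$$\kappa_2(1)=\frac43,\qquad\lim_{L\to\infty}L^2\big(\kappa_L(1)-1\big)=\frac{\pi^2}{48}.$$

Three, four and five levels thus lose at most $10.6\%$, $5.3\%$ and $3.2\%$, whatever the spectrum.

**Theorem 3 (a range of horizons).** *Let $H\ge1$.*

*(a) For $L\ge2$,*
$$\tfrac1{24}H^{1/(4L-4)}\le\kappa_L(H)\le\tfrac43H^{1/(4L-4)}.$$

*(b) For $0<\delta\le1$, the least $L$ with $\kappa_L(H)\le1+\delta$ is $\Theta\big((1+\log H)/\sqrt\delta\big)$, with universal constants.*

Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix C.

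## 5. Constructing Feature Hierarchies

A hierarchy forces all directions in a level to share one weight. Since $\|w\|=1$ and $D\ll\sqrt T$, one of these weights is always close to $1$. This leads to
$$\Phi_L(Z)=\min_{1\in A\subseteq[0,1],\ |A|\le L}\ \sum_i\min_{a\in A}g_a(z_i).$$

---

**Algorithm 2** CutSpectrum

**input**: $\Sigma$, $T$, $L$.

1. Sort the eigenvectors of $\Sigma$ by eigenvalue.
2. Among splits of this list into at most $L$ intervals, return one whose hierarchy minimizes $\Phi(\mathcal U,\sqrt T\Sigma)$.

---

The objective is a sum over intervals, so dynamic programming performs step 2 in $O(LD^2)$ time.

**Proposition 1.** *Fix $L$ and write $Z=\sqrt T\Sigma$. Along every regular sequence,*
$$V_T(\Sigma)\sim\sqrt T\,\Phi(Z),\qquad\inf_{\operatorname{depth}(\mathcal U)\le L}V_T(\mathcal U,\Sigma)\sim\sqrt T\,\Phi_L(Z).$$
*The output of Algorithm 2 attains the infimum asymptotically.*

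The infimum includes hierarchies that are not aligned with the eigenvectors. The proof is in Appendix B.

Taking $A=\{0,1\}$ gives a simple rule for the coarse dimension: keep the eigenvectors of $\Sigma$ with eigenvalue at least $2/\sqrt T$. This rule already achieves the factor $4/3$, because
$$\min(1,z/2)\le\tfrac43\phi(z),\quad\text{with equality at }z=2.\tag{3}$$

## 6. Examples

**Subspace mismatch.** In the synthetic experiment of Yue et al., profiles are uniform on an orbit of a two-level hierarchy, with coarse dimension $K$ and residual norm $\beta$. Suppose that $\beta\le1/2$ and $\log^2T\ll K<D\ll\sqrt T$. By Theorem 1, the optimal regret is asymptotic to
$$\begin{cases}K\sqrt T+\beta^2T/2,&\beta^2\le(D-K)/\sqrt T,\\[2pt] D\sqrt T-(D-K)^2/(2\beta^2),&\text{otherwise.}\end{cases}$$
With $\epsilon\to0$ slowly, Algorithm 1 attains this whole curve without knowing $\beta$.

**Atypical users.** In the same regime, suppose that all but a fraction $f$ of users lie in the coarse subspace. Algorithm 1 then has population regret at most $(1+o(1))(K+f(D-K))\sqrt T$, without knowing $f$.

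## 7. Related Work

Feature hierarchies, their deeper versions and the population objective are due to Yue et al. (2012). Later bounds exploit a decaying or two-level regularizer (Valko et al., 2014; Jun et al., 2019). They hold for general action sets but do not identify leading constants. Zhu, An & Ni (2026) compare depths three and four experimentally, for a tree-structured notion of hierarchy. We know of no earlier theorem on the price of limiting the depth of a subspace hierarchy.

On the ball, Rusmevichientong & Tsitsiklis (2010) established the rate $D\sqrt T$. Our lower bound follows their idea of balancing exploration against posterior error, in the directions orthogonal to one data-dependent vector. Zhang et al. (2025) give bounds on ellipsoids that match up to universal constants, using a warm-up followed by explore-then-commit. Algorithm 1 has the same outline. Zhu, Duchi & Van Roy (2026) prove spectrum-dependent lower bounds for Gaussian priors. Singhvi et al. (2026) find exact Bayes regret in a different model, with finitely many random candidates per round.

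Adapting to level norms is a form of model selection. For general action sets, regret balancing gives $\tilde O(d_*^2\sqrt T)$ for an unknown intrinsic dimension $d_*$ (Cutkosky et al., 2021). For finite action sets, adaptation has an unavoidable price (Zhu & Nowak, 2022). In our regime Theorem 1 reduces the price to $1+o(1)$, and the residual need not vanish. The probe relies on the known fact that a norm is cheaper to estimate than a vector (see Maiti et al., 2026).

Sharing a shrinkage weight within a block comes from sharp adaptive estimation (Efromovich & Pinsker, 1984; Cavalier & Tsybakov, 2001). There the observations are given, whereas here the weight also determines how much exploration to pay for. Our large-$L$ calculation uses the classical high-resolution quantization argument (Bennett, 1948).

## 8. Conclusion

For one horizon, two levels come within a factor $4/3$ of the best possible use of the population's second moment. Serving a range of horizons at constant loss takes logarithmically many levels.

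These statements are asymptotic, and they concern the ball with unit-norm profiles and Gaussian noise. Knowledge beyond the second moment, such as cluster structure, may make depth more valuable. We have not found a closed form for $q_L$ when $L\ge3$, and the constants for other action sets remain open.

## Appendix A. Proof of Theorem 1

### A.1. Upper Bound

For a vector $y$ with $r=\|y-w\|$, we have
$$1-w^\top y/\|y\|\le\min\big(2r^2,\ r^2/2+2r^4\big).\tag{4}$$
Indeed, for $r<1$ the left side is at most $1-\sqrt{1-r^2}\le(r^2+r^4)/2$, and it never exceeds $2$.

The regret of each round is nonnegative. We may therefore let every phase finish and charge $T$ rounds to the last one. We may also assume $Lp\le T$, since otherwise the claimed bound exceeds $2T$. Write $z_\ell=\sqrt T\|P_\ell w\|^2/d_\ell$ and $w_i=e_i^\top w$.

**Probe.** Projection onto a uniformly random $p$-dimensional subspace of $\mathbb R^d$ multiplies the norm of a fixed vector by a factor in $(1\pm\epsilon)\sqrt{p/d}$, except with probability $2e^{-\epsilon^2p/C}$ (Vershynin, 2018, Lemma 5.3.2). Each sample mean has error at most $\epsilon T^{-1/4}$, except with probability $2e^{-\epsilon^2p/2}$. By the triangle inequality and a union bound, with probability at least $1-1/T$,
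$$\big|\sqrt{\hat z_\ell}-\sqrt{z_\ell}\big|\le\epsilon(1+\sqrt{z_\ell})\quad\text{for all }\ell.\tag{5}$$
The probe and the failure of (5) together cost at most $CLp^2\sqrt T$. From now on, condition on bases and probe outcomes that satisfy (5).

If $\hat z_\ell\le1$, then $z_\ell\le1+C\epsilon$, and so $g_0(z_\ell)\le(1+C\epsilon)\phi(z_\ell)$. If $\hat z_\ell>1$, then $z_\ell\ge1/4$ and $|\sqrt{\hat z_\ell/z_\ell}-1|\le3\epsilon$. In that case
$$g_{c(\hat z_\ell)}(z_\ell)\le\max(1,z_\ell/\hat z_\ell)\,\phi(\hat z_\ell)\le(1+C\epsilon)\phi(z_\ell).$$
Put $\alpha=\sum_ia_i$ and $b=\sum_i(1-a_i)^2w_i^2$. Summing over levels, and using $\phi(1/4)=1/8$, gives
$$\alpha+\tfrac12\sqrt T\,b\le(1+C\epsilon)\Phi_w,\qquad K\le8\Phi_w.\tag{6}$$
In particular, $b+\alpha/\sqrt T\le C\epsilon^3$.

**Aim.** This phase costs at most $4K^2/\epsilon^2\le C\epsilon\sqrt T\,\Phi_w$. The vector of sample means has expected squared error at most $\epsilon^2+b$. By (4), $E(1-w^\top v)\le C\epsilon^2$.

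**Explore.** The actions have norm at most one. Averaged over a pair for index $i$, the regret per round is
$$1-\sqrt{1-\epsilon}\,(w^\top v-w_iv_i)\le\tfrac12(\epsilon+\epsilon^2)+(1-w^\top v)+|w_iv_i|.$$
We have $2m_i\le a_i\sqrt T/\epsilon+2$ and $\sum_i|w_iv_i|\le1$. The phase therefore costs at most
$$(1+C\epsilon)\big(\tfrac12\alpha\sqrt T+\epsilon K\big)+\sqrt T/\epsilon+2.$$

**Commit.** The vector $v$ cancels within each pair. Hence the $\bar w_i$ are independent Gaussians, with means $w_i$ and variances $1/(2\epsilon m_i)\le1/(a_i\sqrt T)$. It follows that
$$\sigma^2:=E\|\hat w-w\|^2\le b+\alpha/\sqrt T,\qquad E\|\hat w-w\|^4\le3\sigma^4.$$
By (4), the phase costs at most $T(\sigma^2/2+6\sigma^4)\le\frac12(1+C\epsilon)(Tb+\alpha\sqrt T)$.

Adding the four phases and applying (6) proves part (a). ∎

### A.2. Lower Bound

If $Y$ is Gaussian with any mean and covariance $\Omega$, then for $s>0$,
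$$Ee^{-s\|Y\|^2/2}\le\det(I+s\Omega)^{-1/2}\le\exp\Big(-\frac s2\operatorname{tr}\big[\Omega(I+s\Omega)^{-1}\big]\Big).\tag{7}$$
The first step is the Gaussian integral, and the second uses $\log(1+y)\ge y/(1+y)$. The next lemma lets us transfer such exponential bounds from a Gaussian to an orbit.

**Lemma 1.** *Let $\mathcal W$ be uniform on an orbit of a hierarchy of depth $L$. Let $\Gamma$ be its second moment, and let $\gamma=N(0,\Gamma)$. There are a set $\mathsf S$ with $\gamma(\mathsf S)\ge(6\sqrt T)^{-L}$ and a map $v\mapsto w(v)$ on $\mathsf S$ such that $\|v-w(v)\|\le T^{-1/2}$, and such that $w(v)\sim\mathcal W$ when $v\sim\gamma(\cdot\mid\mathsf S)$.*

*Proof.* Let $\beta_\ell$ be the level norms, and ignore levels with $\beta_\ell=0$. Define $\mathsf S$ by $|\log(\|P_\ell v\|^2/\beta_\ell^2)|\le T^{-1/2}$ for all $\ell$. Obtain $w(v)$ by rescaling each $P_\ell v$ to norm $\beta_\ell$. The distance bound is immediate. The law is $\mathcal W$ because the levels of $v$ are independent isotropic Gaussians.

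The variable $\xi=\log(\chi_d^2/d)$ has density proportional to $\exp(\frac d2(y-e^y))$, which is unimodal with mode $0$. So $\Pr(|\xi|\le r)/r$ is nonincreasing in $r$. Chernoff's bound gives
$$\Pr(|\xi|>4)\le e^{-3/2}+e^{-(e^4-5)/2}<1/4.$$
Hence $\Pr(|\xi|\le T^{-1/2})\ge1/(6\sqrt T)$. Multiply over the levels. ∎

We now prove part (b). Projecting the actions away from levels of norm zero changes nothing, so assume $\Gamma\succ0$. Note that $\Phi(\sqrt T\Gamma)=\Phi_w$. Define
$$\Lambda(v)=\tfrac12\sum_t\|x_t-v\|^2.$$
For a unit vector $w$, we have $\sum_t(1-w^\top x_t)\ge\Lambda(w)$.

**Step 1: a Gaussian user.** Under the law $\mathbb Q$, draw $v\sim\gamma$ and generate the feedback from $v$. Given the whole transcript, $v$ is Gaussian with precision $\Gamma^{-1}+M$, where $M=\sum_tx_tx_t^\top$.

Let $B\in\mathbb R^{D\times(D-1)}$ have orthonormal columns orthogonal to $\sum_tx_t$. Set $J=B^\top MB$ and $G=B^\top\Gamma^{-1}B$. The cross term vanishes in
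$$\Lambda(v)\ge\tfrac12\sum_t\|B^\top(x_t-v)\|^2=\tfrac12\operatorname{tr}J+\tfrac T2\|B^\top v\|^2.$$
The posterior covariance of $B^\top v$ is $B^\top(\Gamma^{-1}+M)^{-1}B\succeq(G+J)^{-1}$. Put $\eta=\epsilon/\sqrt T$. By (7),
$$-\frac1\eta\log E_{\mathbb Q}\big[e^{-\eta\Lambda(v)}\mid\text{transcript}\big]\ge\tfrac12\operatorname{tr}J+\tfrac T2\operatorname{tr}\big(G+J+\epsilon\sqrt T\,I\big)^{-1}.\tag{8}$$

Work in an eigenbasis of $G$, and use $(N^{-1})_{ii}\ge1/N_{ii}$ for $N\succ0$. The right side of (8) is then at least $\sqrt T\sum_ih(G_{ii}/\sqrt T+\epsilon)$, where
$$h(y)=\min_{u\ge0}\tfrac12\Big(u+\frac1{y+u}\Big)=\phi(1/y).$$
The function $h$ is decreasing and satisfies $|h'|\le h\le1$. Thus $h(y+\epsilon)\ge(1-\epsilon)h(y)$. Cauchy interlacing gives $\sum_ih(G_{ii}/\sqrt T)\ge\Phi_w-1$. We conclude that
$$E_{\mathbb Q}\,e^{-\eta\Lambda(v)}\le e^{-\epsilon(1-\epsilon)(\Phi_w-1)}.$$

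**Step 2: a user on the orbit.** Under the law $\mathbb P$, draw $v\sim\gamma(\cdot\mid\mathsf S)$ and generate the feedback from $w(v)$. For the joint laws of $v$ and the transcript, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le L\log(6\sqrt T)+\tfrac12.$$
Apply the Donsker–Varadhan inequality $E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^F$ to $F=-\eta\Lambda(v)$. This yields
$$E_{\mathbb P}\Lambda(v)\ge\sqrt T\,\big[(1-\epsilon)(\Phi_w-1)-CL\epsilon^{-1}\log T\big].$$
Finally, $\|v-w(v)\|^2\le1/T$ implies $\Lambda(w(v))\ge(1-\epsilon)\Lambda(v)-1/(2\epsilon)$. This proves part (b). ∎

## Appendix B. Proof of Proposition 1

Write $Z=\sqrt T\Sigma$. If $D\le\epsilon^3\sqrt T$, then Theorem 1(a) and Jensen's inequality give
$$V_T(\mathcal U,\Sigma)\le\sqrt T\,\big[(1+C\epsilon)\Phi(\mathcal U,Z)+CL\epsilon^{-4}\log^2T\big].\tag{9}$$

For the converse, let $Z_\epsilon=Z(I+\epsilon Z)^{-1}$. Let $\Psi(\mathcal U,Z)\ge\Phi(\mathcal U,Z)$ be the minimum in (2) under the extra constraint $\max_\ell a_\ell=1$.

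**Lemma 2.** *If $D\le\epsilon\sqrt T$, then for every $\mathcal U$ of depth $L$,*
$$V_T(\Sigma)\ge\sqrt T\,\big[(1-C\epsilon)\Phi(Z)-C\epsilon^{-2}\log^2T\big],$$
$$V_T(\mathcal U,\Sigma)\ge\sqrt T\,\big[(1-C\epsilon)\Psi(\mathcal U,Z_\epsilon)-CL\epsilon^{-2}\log^2T\big].$$

*Proof.* Write $\Sigma=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$. Round each $\lambda_i\ge1/T$ down to a power of $1-\epsilon$, and round the others to zero. Call the results $\lambda_i'$. Their sum $s$ is at least $1-2\epsilon$.

The matrix $\Gamma=s^{-1}\sum_i\lambda_i'u_iu_i^\top$ has $L'\le C\epsilon^{-1}\log T$ eigenspaces. It is the second moment of the uniform distribution $\mathcal W_0$ on an orbit of the hierarchy that they form. The population
$$s\,\mathcal W_0+\sum_i(\lambda_i-\lambda_i')\,\delta_{u_i}$$
has second moment exactly $\Sigma$. Since regret is nonnegative, it suffices to bound $R_T(\mathcal W_0)$ from below.

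Put $Z'=\sqrt T\Gamma$. Comparing eigenvalues in the basis $(u_i)$ shows that
$$Z'\succeq(1-\epsilon)Z-T^{-1/2}I,\qquad Z'_\epsilon\succeq(1-\epsilon)Z_\epsilon-T^{-1/2}I.$$
Thus $\Phi(Z')\ge(1-\epsilon)\Phi(Z)-1$, and Theorem 1(b) gives the first claim.

For the second claim, let $v\sim N(0,\Gamma)$. The covariance of $P_\ell v$ has the same spectrum as $X=\Gamma^{1/2}P_\ell\Gamma^{1/2}\preceq\Gamma$. Also,
$$\sqrt T\operatorname{tr}\big[X(I+\epsilon\sqrt TX)^{-1}\big]\ge\sqrt T\operatorname{tr}\big[X(I+\epsilon\sqrt T\Gamma)^{-1}\big]=\operatorname{tr}P_\ell Z'_\epsilon.$$
By (7) and Markov's inequality,
$$\Pr\big(\sqrt T\|P_\ell v\|^2\le\operatorname{tr}P_\ell Z'_\epsilon-\Delta\big)\le e^{-\epsilon\Delta/2}.$$
Take $\Delta=\frac2\epsilon\log\big(T(6\sqrt T)^{L'}\big)\le C\epsilon^{-2}\log^2T$. After conditioning on the set $\mathsf S$ of Lemma 1, this probability is at most $1/T$. Replacing $v$ by $w(v)$ lowers $\sqrt T\|P_\ell v\|^2$ by at most $3$. Hence, with probability at least $1-L/T\ge1-\epsilon$ under $\mathcal W_0$,
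$$\sqrt T\|P_\ell w\|^2\ge(1-\epsilon)\operatorname{tr}P_\ell Z_\epsilon-\Delta-4\quad\text{for all }\ell.$$

Since $\|w\|=1$, some level has $\sqrt T\|P_\ell w\|^2/d_\ell\ge\sqrt T/D\ge1/\epsilon$. That level contributes at least $(1-\epsilon)d_\ell$ to $\Phi_w$, and it would contribute $d_\ell$ with weight $1$. On the event above, it follows that
$$\Phi_w\ge(1-\epsilon)\Psi(\mathcal U,\sqrt Tww^\top)\ge(1-\epsilon)^2\Psi(\mathcal U,Z_\epsilon)-L(\Delta+4).$$
Apply the pointwise form of Theorem 1(b), and average over $\mathcal W_0$. ∎

We need two algebraic facts. First, if $(u_i,z_i)$ are the eigenpairs of $Z$, the objective in (2) equals
$$\sum_i\sum_\ell(u_i^\top P_\ell u_i)\,g_{a_\ell}(z_i)\ \ge\ \sum_i\min_\ell g_{a_\ell}(z_i).\tag{10}$$
Second, for $z\ge1$ and $c=c(z)$, we have $\phi(z)=\frac z2(1-c^2)$ and $g_a(z)-\phi(z)=\frac z2(a-c)^2$. Therefore, whenever $0\in A$,
$$\min_{a\in A}g_a(z)=\phi(z)\big(1+e_A(c(z))\big)\quad\text{for all }z\ge0.\tag{11}$$

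**Lemma 3.** *Let $L\ge2$, $\omega=\pi/(4L-2)$, and $a_j=\sin(2j\omega)/\cos\omega$ for $0\le j<L$. If $\theta\in[0,\pi/2)$ and $|\theta-2j\omega|\le\omega$, then $|a_j-\sin\theta|\le\tan\omega\cos\theta$. Consequently $q_L\le\tan^2\omega$ and $\Phi_L\le\sec^2\omega\cdot\Phi$.*

*Proof.* The inequality is equivalent to $\sin(\theta-\omega)\le\sin(2j\omega)\le\sin(\theta+\omega)$. This holds because $-\pi/2\le\theta-\omega\le2j\omega\le\pi/2$ and $2j\omega\le\theta+\omega\le\pi-2j\omega$. The intervals $|\theta-2j\omega|\le\omega$ cover $[0,\pi/2]$, and we have $a_0=0$ and $a_{L-1}=1$. So $A=\{a_j\}$ is admissible and satisfies $e_A\le\tan^2\omega$. Now use (11). ∎

**Upper bounds in the proposition.** Take a set $A$ that attains $\Phi_L(Z)$, and group the eigenvectors by their best weight in $A$. The groups are intervals of the sorted spectrum, since each $g_a$ is affine. Algorithm 2 therefore returns a hierarchy with $\Phi(\mathcal U,Z)\le\Phi_L(Z)$, and (9) applies. To bound $V_T(\Sigma)$, take $L$ arbitrarily large and use Lemma 3.

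**Lower bounds in the proposition.** By (10), $\Psi(\mathcal U,Z_\epsilon)\ge\Phi_L(Z_\epsilon)$. We claim that $\Phi_L(Z_\epsilon)\ge(1-\sqrt\epsilon)\Phi_L(Z)$. Let $1\in A$ and $f=\min_{a\in A}g_a$, and put $z_\epsilon=z/(1+\epsilon z)$.

- If $z\le\epsilon^{-1/2}$, then $f(z_\epsilon)\ge f(z)/(1+\sqrt\epsilon)$.
- Otherwise, $f(z_\epsilon)\ge1-1/(2z_\epsilon)\ge1-\sqrt\epsilon$, while $f(z)\le1$.

This proves the claim, and Lemma 2 supplies both lower bounds.

For fixed $\epsilon$ and $L$, all remainders in brackets are $o(\Phi(Z))$ along a regular sequence. Since $\Phi\le\Phi_L$, letting $\epsilon\to0$ finishes the proof. ∎

## Appendix C. Proofs of Theorems 2 and 3

Suppose that $y$ is uniform on an interval of length $\lambda$, and that $|A|\le m$. Then $\Pr(\operatorname{dist}(y,A)\le r)\le2mr/\lambda$. Integration gives
$$E\min\big(\operatorname{dist}(y,A),\tfrac\lambda{2m}\big)^2\ge\frac{\lambda^2}{12m^2}.\tag{12}$$

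### C.1. One Horizon

By Proposition 1, it suffices to study the ratio $\Phi_L(Z)/\Phi(Z)$.

**The formula $1+q_L$.** Applying (11) with $\mu\propto\sum_i\phi(z_i)\delta_{c(z_i)}$ shows that the ratio is at most $1+q_L$.

Conversely, fix $\mu=\sum_j\mu_j\delta_{c_j}$ and let $z_j=1/(1-c_j)$. Take $T=n^6$, and give $Z$ the following eigenvalues:

- $\lfloor n\mu_j/\phi(z_j)\rfloor$ copies of each $z_j$;
- $n^2$ zeros;
- one more eigenvalue that makes $\operatorname{tr}Z=\sqrt T$.

Then $\Phi(Z)=n+O(1)$, and the sequence is regular. Since $\Phi_1(Z)=D\ge n^2$, we obtain $\kappa_1(1)=\infty$.

For $L\ge2$, let $A$ attain $\Phi_L(Z)$, which is $O(n)$ by (3). The zero eigenvalues cost $n^2\min A$, so $\min A=O(1/n)$. Moving this weight to $0$ raises the total by $O(1)$, because $g_0(z)-g_a(z)\le az$ and the last eigenvalue always costs at most $1$. By (11),
$$\Phi_L(Z)\ge n\Big(1+\min_{\{0,1\}\subseteq A,\,|A|\le L}\int e_A\,d\mu\Big)-O(1).$$
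Hence $\kappa_L(1)=1+q_L$. Lemma 3 gives the secant bound, and
$$q_2=\max_{0\le c<1}\frac{\min(c,1-c)^2}{1-c^2}=\frac13.$$

**Upper asymptotics.** Write $c=\sin\theta$ and fix a small $\rho>0$. Put $m=\lfloor(L-5)/(1+2\rho)\rfloor$ and $h=\pi/(2m)$. Let the random set $A$ consist of:

- the points $0$ and $1$;
- the sines of the points of a uniformly shifted grid of spacing $h$ in $[0,\pi/2]$;
- those points of Lemma 3, with $2m$ in place of $L$, whose intervals meet $[\pi/2-\rho,\pi/2]$.

The last group has at most $2\rho m+2$ points, so $|A|\le L$.

For $\theta\ge\pi/2-\rho$ and large $L$, Lemma 3 gives $e_A(c)\le\tan^2\frac\pi{8m-2}\le h^2/12$. For smaller $\theta$, use the nearest grid point $\theta'$, replaced by $0$ if it is negative. Then $E(\theta-\theta')^2\le h^2/12$ and $|\sin\theta-\sin\theta'|\le|\theta-\theta'|(\cos\theta+h)$. In both cases,
$$E\,e_A(c)\le(1+h/\sin\rho)^2\,h^2/12.$$
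Integrating against any $\mu$ gives $\limsup_LL^2q_L\le(1+2\rho)^2\pi^2/48$.

**Lower asymptotics.** Let $\theta$ be uniform on $[0,\pi/2-\rho]$. The functions $e_A$ are uniformly Lipschitz on this range, so finitely supported measures approximate this choice arbitrarily well. Put $r=\min(\operatorname{dist}(\theta,\arcsin A),1/L)$. Then $\operatorname{dist}(\sin\theta,A)\ge r(\cos\theta-r)$. By (12), for large $L$,
$$q_L\ge\Big(1-\frac1{L\sin\rho}\Big)^2\,\frac{(\pi/2-\rho)^2}{12L^2}.$$
Let $\rho\to0$ in both bounds. ∎

### C.2. A Range of Horizons

Let $T_0$ denote the smallest horizon. Every choice of horizons in $[T_0,HT_0]$ preserves regularity, so Proposition 1 holds uniformly over the range. By (9), the upper bounds only require control of $\Phi(\mathcal U,\sqrt T\Sigma)/\Phi(\sqrt T\Sigma)$.

**Upper bound in (a).** Put $q=H^{1/(4L-4)}$ and $\tau_j=\sqrt{T_0}\,q^{2j-1}$ for $1\le j<L$. Cut the spectrum of $\Sigma$ at the thresholds $2/\tau_j$. Each $\sqrt T$ in the range is within a factor $q$ of some $\tau_j$. In (2), use weight $1$ above that cut and weight $0$ below it. An eigenvalue $z$ of $\sqrt T\Sigma$ then costs at most $q\min(1,z/2)$, which is at most $\frac43q\,\phi(z)$ by (3).

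**Upper bound in (b).** Put $h=\sqrt{\delta/8}$. Form a grid from the numbers $(jh)^2\le1$ and the powers $(1+h)^j$, for $j\ge0$, stopping at the first power that is at least $\sqrt H$. The grid has $O((1+\log H)/h)$ points.

For each eigenvalue $\lambda$ of $\Sigma$, round $y=1/(\sqrt{T_0}\lambda)\in(0,\infty]$ down to a grid point $y'$. Eigenvectors with the same $y'$ form a level. At horizon $T$, put $\rho=\sqrt{T_0/T}$, so that $z=1/(\rho y)$. Use the weight $a=(1-\rho y')_+$.

If $\rho y'\ge1$, then $z\le1$ and this weight is optimal. Otherwise $\rho y\le2$, so $\phi(z)\ge1/4$. Since $\phi(z)\ge1-\rho y/2$, we also have
$$g_a(z)-\phi(z)\le\frac{\rho(y-y')^2}{2y}\le2h^2.$$
The last step uses $y-y'\le2h\sqrt y$ when $y\le1$, and $y-y'\le hy'$ when $y>1$. The ratio is therefore at most $1+8h^2=1+\delta$.

**A reduction for the lower bounds.** Fix $L$ and $H$, and let $T_0=n^4$ with $n\to\infty$. Each construction below specifies finitely many horizons $T_j$, numbers $n_j$, and a matrix $S\succeq0$ of dimension $O(n)$. The matrices $S_j=\sqrt{T_j}\,S$ will satisfy
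$$\|S_j\|=O(1),\qquad n/2\le\Phi(S_j)\le3n_j.$$
Append a zero eigenvalue to $S$, and obtain $\Sigma$ by raising it to $1-\operatorname{tr}S$. The resulting sequence is regular, and $(\sqrt{T_j}\Sigma)_\epsilon\succeq S_j/(1+\epsilon\|S_j\|)$. Apply Lemma 2 and Proposition 1, and let $\epsilon\to0$. Uniformly over $\mathcal U$ of depth at most $L$, this gives
$$\frac{V_{T_j}(\mathcal U,\Sigma)}{V_{T_j}(\Sigma)}\ge\frac{\Phi(\mathcal U,S_j)}{\Phi(S_j)}-o(1).\tag{13}$$

**Lower bound in (a).** Since $\kappa_L(H)\ge1$, we may assume $k=\lfloor q\rfloor\ge2$. Let $T_j=k^{4j}T_0$ for $0\le j<L$. For $0\le i\le L$, give $S$ the eigenvalue $k^{1-2i}/\sqrt{T_0}$ with multiplicity $n_i=nk^i$. Then
$$\Phi(S_j)\le\sum_{i\le j}n_i+\tfrac12\sum_{i>j}n_ik^{1+2(j-i)}\le3n_j.$$

Let $F_j$ be the sum of the projections $P_\ell$ with $\operatorname{tr}P_\ell S_j\ge d_\ell$, and let $K_j$ be its rank. The matrix $S_j$ has the eigenvalue $k$ with multiplicity $n_j$, so
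$$\Phi(\mathcal U,S_j)\ge\tfrac12K_j+\tfrac12\operatorname{tr}\big[(I-F_j)S_j\big]\ge\tfrac12K_j+\tfrac k2(n_j-K_j)_+.$$
Suppose that $\Phi(\mathcal U,S_j)<kn_j/4$ for every $j<L$. Then $n_j/2<K_j<n_{j+1}/2$, and hence
$$0<K_0<K_1<\dots<K_{L-1}<D.$$
The $F_j$ are nested sums of levels, so this requires at least $L+1$ levels. By (13), we conclude that $\kappa_L(H)\ge k/12\ge q/24$.

**Lower bound in (b).** Let $N=1+\lfloor\log_{16}H\rfloor$. For $0\le j<N$, put $T_j=16^jT_0$ and $n_j=2^jn$. Block $j$ of $S$ consists of $n_j$ eigenvalues $\lambda$, chosen so that the numbers $c(\sqrt{T_j}\lambda)$ are evenly spaced in $(0,1/2]$. These satisfy $1<\sqrt{T_j}\lambda\le2$, so
$$\Phi(S_j)\le2n_j+\sum_{m\ge1}n_j2^m4^{-m}=3n_j.$$

For each level, $\operatorname{tr}P_\ell S_j/d_\ell$ lies in $(1,4]$ for at most one $j$. Choose a $j$ for which this happens in at most $L/N$ levels. At this $j$, every other level has optimal weight $0$ or greater than $3/4$.

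Now apply (10) with the optimal weights. An eigenvalue $z$ from block $j$ costs at least $\phi(z)+\frac12\operatorname{dist}(c(z),A)^2$, where $A$ consists of $0$, $3/4$ and at most $L/N$ other weights. Every other eigenvalue costs at least $\phi(z)$. By (12),
$$\Phi(\mathcal U,S_j)\ge\Phi(S_j)+\frac{n_j}{96(L/N+2)^2}-O(1).$$
With (13), this gives
$$\kappa_L(H)\ge1+\frac1{288(L/N+2)^2}.$$
Thus $\kappa_L(H)\le1+\delta$ forces $L\ge N\big((288\delta)^{-1/2}-2\big)$, which proves the claim for $\delta\le10^{-4}$. For $10^{-4}<\delta\le1$, we have $L\ge2$, and part (a) gives $H^{1/(4L-4)}\le48$. Hence $L\ge(1+\log H)/C$. ∎
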